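# Minimax optimal parameter-transfer learning through Mallows-type model averaging with arbitrarily many sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic datasets often come with many related domains from which parameter estimates can be borrowed. Jiang, Li and Zhang (2025) combine such estimates by a Mallows-type criterion. They prove asymptotic optimality when the target model is misspecified and the number $K$ of sources is small relative to $n^{1/2}$, where $n$ is the target sample size. We show that their weights remain optimal with no restriction on $K$, and we determine the sharp rates. For a model with smoothness $s$ in a $p$-dimensional parameter and sub-Gaussian errors, the in-sample and out-of-sample excess losses are of order $\min\{K/n,\ n^{-(2s+p)/(2s+2p)}\}$. The second bound needs neither consistency nor independence of the estimates, and it is polynomially smaller than the large-$K$ minimax rate of general convex aggregation. We also find the sharp in-sample rates for dependent errors with two moments, and show that unlimited sources cost only a logarithmic factor in the spatial autoregressive model. The lower bounds apply to every rule for choosing weights.

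## 1. Introduction

A forecaster with a modest sample from one market may have access to fitted models from hundreds of others. A retailer, for instance, can estimate the same demand equation in every store and would like to use all these estimates for a new outlet. Few of them will be accurate there, and it is not known which. This raises the question of how many sources can be combined before the cost of estimating their weights outweighs the benefit.

Parameter-transfer by model averaging evaluates each source estimate on the target covariates and weights the resulting predictions. Hu and Zhang (2023) choose the weights by cross-validation. Jiang, Li and Zhang (2025), henceforth JLZ, extend the Mallows criterion of Hansen (2007) and call their method GTLMMA. Per observation, the remainders in their in-sample and out-of-sample optimality theorems (their Theorems 2 and 3) are
$$K\bar\alpha^{1/2}\qquad\text{and}\qquad K\{\bar\alpha^{1/2}\vee Kn^{-1/2}\},\tag{1}$$
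where $\bar\alpha\ge p/n$ describes the least accurate estimate. These results have two limitations. First, they require $K=o(n^{1/2})$ and $K=o(n^{1/4})$, respectively, together with convergence of every source estimate. Second, they exclude a correctly specified target model.

The sharpest general results on weight choice come from aggregation theory. For $K$ fixed bounded candidates, the minimax excess loss is
$$K/n\quad (K\le n^{1/2}),\qquad \{n^{-1}\log(1+Kn^{-1/2})\}^{1/2}\quad(K>n^{1/2}),\tag{2}$$
and least squares weights attain it (Tsybakov, 2003; Lecué, 2013). Improving on Bellec (2018), Peng (2026) proves that Mallows weights attain (2) in sample for affine estimators with i.i.d. sub-Gaussian errors. Bounds for nonlinear candidates are given by Bellec and Zhang (2021) and Yu, Li and Zhang (2026), and these also grow with the number of candidates. Because (2) is minimax, any further gain must come from the structure of the candidates.

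Parameter-transfer supplies such structure. All predictions, including the one fitted to the target data, lie on a single $p$-dimensional surface. We use this fact to analyze GTLMMA without modifying it.

The paper makes three contributions. First, we prove in-sample and out-of-sample oracle inequalities with leading constant one and remainders that stay small for all $K$. They allow nonlinear target estimators and do not require misspecification. With sub-Gaussian errors, the rate is of smaller order than (2) once $K\gg n^{p/(2s+2p)}$. Second, we treat errors with only a bounded covariance matrix, as in JLZ, and prove matching lower bounds under both error conditions. Third, for the spatial autoregressive (SAR) model used in the numerical work of JLZ, we obtain the rate $\min\{K+p,\ p\log n\}/n$ and show that the logarithm is necessary.

Several tools are borrowed. The multiscale decomposition of a smoothly parameterized dictionary follows Siegel and Xu (2024), who build on Ball and Pajor (1990) and Carl (1997). Our sub-Gaussian exponent is the one that least squares theory associates with their entropy bound. We also use Maurey's sampling argument, as do Lecué (2013) and Peng (2026), and the offset suprema of Liang, Rakhlin and Sridharan (2015). What we add is the oracle inequality for a data-dependent candidate set, its dependence on $K$, the two-moment and SAR rates, and the lower bounds.

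Section 2 describes the model and the method. Section 3 states the main results. Section 4 treats diverging dimension and the SAR model, and Section 5 discusses what remains open. All proofs not given in the text are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle a,b\rangle_n=a^\top b/n$, $\|a\|_n^2=\langle a,a\rangle_n$, and $x_+=x\vee0$. Throughout, $n\ge2$ and $K\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the quantities $s,p,B,\sigma$ introduced below.

## 2. Model setting and parameter-transfer methodology

### 2.1. Model setting

The target sample satisfies $y=\mu+e\in\mathbb R^n$, where $\mu=\mathbb E(y\mid X)$. The working model is $F(\delta)=f(X,\delta)\in\mathbb R^n$, with $\delta\in\Theta\subset\mathbb R^p$. It need not contain $\mu$. Let $\hat\delta^{(0)}\in\Theta$ be the target estimate, and let $\hat\delta^{(1)},\dots,\hat\delta^{(K)}\in\Theta$ be the source estimates. In-sample statements treat all design matrices as fixed.

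### 2.2. GTLMMA

Put $\hat\mu^{(k)}=F(\hat\delta^{(k)})$ and $\hat\mu(\omega)=\sum_{k=0}^K\omega_k\hat\mu^{(k)}$, with $\omega$ in the probability simplex $\mathcal W$. The GTLMMA weight $\hat\omega$ minimizes over $\mathcal W$
$$\widehat{\mathcal C}(\omega)=\|y-\hat\mu(\omega)\|^2+2\omega_0T,\qquad T=\operatorname{tr}\Big\{\frac{\partial\hat\mu^{(0)}}{\partial y^\top}\widehat\Omega_0\Big\},$$
where $\widehat\Omega_0$ estimates $\Omega_0=\operatorname{Var}(e)$. Define the loss, risk and excess loss by
$$L(\omega)=\|\hat\mu(\omega)-\mu\|_n^2,\qquad R(\omega)=\mathbb EL(\omega),\qquad \mathcal E=L(\hat\omega)-\min_{\omega\in\mathcal W}L(\omega).$$

Our inequalities hold for any real random variable $T$. By the chain rule, the Jacobian above has rank at most $p$. The spectral-norm conditions in Assumptions 2 and 3 of JLZ therefore give $T=O_p(p)$.

### 2.3. Illustrative parametric specifications

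**Example 1 (Linear regression).** Here $F(\delta)=X\delta$, and all candidates lie in one $p$-dimensional subspace.

**Example 2 (Nonlinear regression).** Here $F(\delta)=\{f(x_i,\delta)\}_{i\le n}$. The candidates may span $\mathbb R^n$ even when $p=1$.

**Example 3 (SAR model).** Here $F(\rho,\beta)=S(\rho)^{-1}X\beta$, where $S(\rho)=I_n-\rho W$ and $W$ is the target spatial weights matrix.

## 3. Large sample properties

In this section $p$ is fixed and $K$ is arbitrary.

### 3.1. Asymptotic optimality

We begin with in-sample prediction.

**Assumption 1.** The error has mean zero and satisfies one of the following.

(i) $\lambda_{\max}(\Omega_0)\le\sigma^2$.

(ii) $\mathbb E\exp(a^\top e)\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^n$.

Part (i) is the covariance condition of JLZ. Part (ii) implies (i), and it holds for normal errors satisfying (i). Both allow heteroskedasticity and dependence.

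**Assumption 2.** $\Theta=[0,1]^p$, and there are $s\ge1$ and $B>0$ such that, for all $\delta,\delta'\in\Theta$,
$$\|F(\delta)\|_n\le B,\quad \|F(\delta)-F(\delta')\|_n\le B\|\delta-\delta'\|,\quad \|F(\delta)-G_{\delta'}(\delta)\|_n\le B\|\delta-\delta'\|^s,$$
where $G_{\delta'}$ is a vector-valued polynomial of degree less than $s$.

Any fixed box can be rescaled to the unit cube, and bounded derivatives up to order $s$ suffice by Taylor's theorem. The case $s=1$ corresponds to the derivative bound in Assumption 5 of JLZ. We impose it on all of $\Theta$, whereas they impose it near the limit of each estimate.

**Assumption 3.** The source estimates are independent of the target sample.

This condition is used only for the bounds that involve $K$. For those bounds, fix any nonrandom $\delta^*\in\Theta$ and let $\Delta=\|\hat\delta^{(0)}-\delta^*\|$. Set
$$\tau=(\mathbb E\Delta^{2(s\wedge2)})^{1/2}\ \text{ under Assumption 1(i)},\qquad \tau=\mathbb E\Delta^2\ \text{ under Assumption 1(ii)}.$$
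A root-$n$ target estimator with $\mathbb E\Delta^4=O(n^{-2})$ has $\tau=O(1/n)$ under 1(ii), and also under 1(i) if $s\ge2$. Define $\psi_n(K)=\min\{K/n,\ r_n(K)\}$, where
$$r_n(K)=\begin{cases}n^{-(2s+p)/(2s+2p)}&\text{under 1(ii)},\\ n^{-2s/(2s+p)}&\text{under 1(i) with }2s\ge p,\\ (K\wedge n)^{1/2-s/p}\,n^{-1/2}&\text{under 1(i) with }2s<p.\end{cases}$$
The limit $\psi_n(\infty)$ is a negative power of $n$ in every case. In the last case it equals $n^{-s/p}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $K$ and all estimates $\hat\delta^{(0)},\dots,\hat\delta^{(K)}\in\Theta$, which may depend arbitrarily on $y$,*
$$\mathbb E(\mathcal E-2|T|/n)_+\le C\psi_n(\infty).$$

*(ii) If Assumption 3 also holds, then*
$$\mathbb E(\mathcal E-2|T|/n)_+\le C\{\psi_n(K)+\tau\}.$$

*Under Assumption 1(i) with $2s=p$, both bounds carry an additional factor $\log n$.*

To state the consequences, leave that boundary case aside. Write $\psi=\psi_n(K)$ if Assumption 3 holds and $\tau=O(1/n)$, and $\psi=\psi_n(\infty)$ otherwise. Note that $\psi\ge1/n$ and $\mathbb E\min L\le\inf R$. If $T=O_p(1)$, Theorem 1 gives
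$$\frac{L(\hat\omega)}{\min_\omega L(\omega)}=1+O_p\Big(\frac{\psi}{\min_\omega L(\omega)}\Big).\tag{3}$$
If $\mathbb E|T|=O(1)$, it also gives
$$\mathbb EL(\hat\omega)\le\inf_\omega R(\omega)+O(\psi).\tag{4}$$

Thus GTLMMA is asymptotically optimal whenever the oracle loss dominates $\psi$. When that loss is bounded away from zero, no condition on $K$ or on the accuracy of the sources is needed. For fixed $K$ and $\tau=O(1/n)$, the remainder is $n^{-1}$, compared with at least $n^{-1/2}$ in (1). Inequality (4) remains informative under correct specification.

JLZ measure performance by the plug-in quantity $R(\hat\omega)$, and this version also follows. Let $\zeta=\max_k\|\hat\mu^{(k)}-\tilde\mu^{(k)}\|_n$ for any nonrandom vectors $\tilde\mu^{(k)}$. Minkowski's inequality gives
$$\sup_\omega|R(\omega)^{1/2}-L(\omega)^{1/2}|\le\zeta+(\mathbb E\zeta^2)^{1/2}.$$
Hence $R(\hat\omega)/\inf R\to1$ in probability if $T=O_p(1)$ and $\psi+\mathbb E\zeta^2=o(\inf R)$. The mean-square form of their Assumptions 4 and 5 gives $\mathbb E\zeta^2=O(K\bar\alpha)$, which is of smaller order than (1).

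We next turn to out-of-sample prediction.

**Assumption 4.** The pairs $(x_i,y_i)$ are i.i.d., and $F(\delta)=\{f_\delta(x_i)\}_{i\le n}$. The regression function satisfies $|\mu(x)|\le B$. Assumption 1 holds conditionally on $X$, and Assumption 2 holds for $\delta\mapsto f_\delta$ in the supremum norm.

Let $P$ be the law of $x_i$ and $\|\cdot\|_P$ the $L_2(P)$ norm. Define
$$g_\omega=\sum_k\omega_kf_{\hat\delta^{(k)}},\qquad L_{\rm new}(\omega)=\|g_\omega-\mu\|_P^2,\qquad \mathcal E_{\rm new}=L_{\rm new}(\hat\omega)-\min_\omega L_{\rm new}(\omega).$$
So $L_{\rm new}$ is the mean squared error at a new covariate, given all the training data. Expectations, including the one in $\tau$, now also average over $X$.

**Theorem 2.** *Under Assumption 4, all conclusions of Theorem 1 hold with $\mathcal E-2|T|/n$ replaced by $\mathcal E_{\rm new}-4|T|/n$.*

Consequently (3) and (4) hold out of sample at the same rate. The additional term $K^2n^{-1/2}$ in (1) disappears, and no sample splitting is needed.

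### 3.2. Sharpness of the rates

**Theorem 3.** *Fix $s,p,B,\sigma$ and one part of Assumption 1. For all $n,K\ge2$, there exist a model satisfying Assumption 2, nonrandom source estimates, an error distribution satisfying that part, and a finite set $\mathcal M$ of means such that*
$$\max_{\mu\in\mathcal M}\mathbb E\{L(\tilde\omega)-\min_\omega L(\omega)\}\ge c\,\psi_n(K)$$
*for every target estimator and every data-driven weight $\tilde\omega\in\mathcal W$.*

*Under Assumption 1(ii), the errors can be taken i.i.d. normal, the same bound holds for $L_{\rm new}$ under Assumption 4, and the oracle loss can be set to any prescribed $\xi\in[0,B^2/4]$.*

GTLMMA is therefore rate minimax for every $K\ge2$ when $\tau=O(1/n)$ and $\mathbb E|T|=O(1)$, apart from the logarithm at the boundary. With normal errors, the last assertion shows that no weighting rule can make the expected loss ratio tend to one uniformly unless $\psi_n(K)=o(\xi)$.

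### 3.3. Weight consistency

Let $\mathcal I$ be a nonempty proper subset of $\{0,\dots,K\}$, regarded as the informative models, and put $\hat\nu=\sum_{k\in\mathcal I}\hat\omega_k$. Let $\eta=\max_{k\in\mathcal I}\|\hat\mu^{(k)}-\mu\|_n^2$. Let $\xi_C>0$ be the smallest loss among weights that vanish on $\mathcal I$.

**Corollary 1.** *Under the conditions for (3), $1-\hat\nu=O_p[\{(\eta+\psi)/\xi_C\}^{1/2}]$.*

Indeed, the triangle inequality gives $(1-\hat\nu)\xi_C^{1/2}\le L(\hat\omega)^{1/2}+\eta^{1/2}$, and $L(\hat\omega)\le\eta+\mathcal E$. Suppose that $K$ is fixed, $\psi=O(1/n)$, $\eta=O_p(1/n)$, and $\xi_C$ is bounded away from zero. The rate is then $n^{-1/2}$, whereas Theorem 4 of JLZ gives at best $n^{-1/4}$.

## 4. Extensions

This section concerns in-sample prediction, and its constants do not depend on $p$.

### 4.1. Diverging dimension

**Proposition 1.** *Let $\Theta\subset\mathbb R^p$ be arbitrary.*

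*(i) Under Assumptions 1(i) and 3 and the third inequality of Assumption 2 with $s=2$,*
$$\mathbb E(\mathcal E-2|T|/n)_+\le\sigma^2(K+p+1)/n+4\sigma B(\mathbb E\Delta^4)^{1/2}.$$

*(ii) Under Assumption 1(ii) and the second inequality of Assumption 2, the left side is at most $C\sigma B\operatorname{diam}(\Theta)(p/n)^{1/2}$ for every $K$, with $C$ absolute.*

If $\mathbb E\Delta^4=O(p^2/n^2)$, part (i) replaces the rate $K(p/n)^{1/2}$ of JLZ by $(K+p)/n$. For bounded $\Theta$, part (ii) removes their factor $K$.

### 4.2. Spatial autoregressive model

In Example 3, let $X$ have $p\le n$ columns. Take $\Theta=\{(\rho,\beta):\rho\in\mathcal R,\ \|X\beta\|_n\le B\}$, where $\mathcal R\subset[-1,1]$ is an interval. Suppose that $\|W\|\le\kappa$ and $\|S(\rho)^{-1}\|\le\kappa$ on $\mathcal R$, for some $\kappa\ge1$.

**Theorem 4.** *(i) Under Assumption 1(i), for every $K$ and all estimates in $\Theta$,*
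$$\mathbb E(\mathcal E-2|T|/n)_+\le C\,p\log(2n/p)/n.$$
*Under Assumption 3, the left side is also at most $C[(K+p)/n+\{\mathbb E(\hat\rho^{(0)}-\rho^*)^4\}^{1/2}]$ for any fixed $\rho^*\in\mathcal R$. Here $C$ depends only on $\kappa,B,\sigma$.*

*(ii) Let $W$ be the cyclic shift matrix, $\mathcal R=[-1/2,1/2]$, $B=2$, $p\le n^{1/3}$ and $e\sim N(0,\sigma^2I_n)$. Let $X$ have i.i.d. standard normal entries. With probability tending to one over $X$, for every $K\ge2$ there are source parameters such that every weighting rule satisfies*
$$\sup_\mu\mathbb E\{L(\tilde\omega)-\min_\omega L(\omega)\}\ge c\,\sigma^2\min\{K,\ p\log n\}/n,$$
*with $c$ absolute.*

In linear regression, Lemma A.1 below gives the bound $\sigma^2p/n$ for all $K$. Theorem 4 shows that the single spatial parameter raises the worst-case cost of unlimited sources by a factor of exact order $\log n$.

## 5. Discussion

For a smooth parametric model, the cost of estimating the GTLMMA weights grows with $K$ only up to a saturation point, and no other weighting rule has a better worst-case rate. Several questions remain.

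First, the constants in Section 3 depend on $p$, and the bounds in Section 4 grow with $p$. For an affine target estimator with $p\gg K$, the bound of Peng (2026) is better. Second, Theorem 2 requires bounded functions and independent observations, so it does not cover out-of-sample SAR prediction. Third, the two-moment lower bound is in-sample and uses dependent errors, and faster rates may hold under independence. Under two moments we also leave a logarithmic gap at $2s=p$, and a gap for small $K$ when $s<2$.

# APPENDIX

## Appendix A. Supporting lemmas

Let $\mathcal D=\{\hat\mu(\omega)-\hat\mu(\omega'):\omega,\omega'\in\mathcal W\}$, which is convex and contains zero. Define
$$\Xi=\sup_{h\in\mathcal D}\{2\langle e,h\rangle_n-\|h\|_n^2\}\ge0.$$

**Lemma A.1.** *We have $\mathcal E\le\Xi+2|T|/n$. If $\Pi$ is the orthogonal projector onto a subspace $V$ that is independent of $e$, then under Assumption 1*
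$$\mathbb E\Xi\le\frac{\sigma^2\,\mathbb E\dim V}{n}+4\,\mathbb E\max_k|\langle e,(I-\Pi)\hat\mu^{(k)}\rangle_n|.\tag{A.1}$$

*Proof.* Fix $\omega$ and let $h=\hat\mu(\hat\omega)-\hat\mu(\omega)$. The derivative of $\widehat{\mathcal C}$ at $\hat\omega$ in the direction $\omega-\hat\omega$ is nonnegative, so $\langle\hat\mu(\hat\omega)-y,h\rangle_n\le|T|/n$. Hence
$$L(\hat\omega)-L(\omega)=2\langle\hat\mu(\hat\omega)-\mu,h\rangle_n-\|h\|_n^2\le\Xi+2|T|/n.$$
For (A.1), split $e=\Pi e+(I-\Pi)e$. Then use $2\langle\Pi e,h\rangle_n-\|h\|_n^2\le\|\Pi e\|_n^2$ and $\|\omega-\omega'\|_1\le2$. ∎

In the next two lemmas, $F$ takes values in any normed space and satisfies Assumption 2 in its norm $\|\cdot\|_*$. Let $\mathcal H=\operatorname{conv}F(\Theta)$.

**Lemma A.2.** *There are symmetric sets $\mathcal U_j$, $j\ge0$, each having at most $C2^{jp}$ elements of norm at most $C2^{-js}$, such that $F(\delta)=\sum_{j\ge0}F_j(\delta)$ and each $F_j(\delta)$ is a convex combination of at most $C$ elements of $\mathcal U_j$.*

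*Proof.* Use the nested partitions of $\Theta$ into dyadic cubes of side $2^{-j}$. For a cube $Q$, let $G_Q$ be the polynomial attached to its center. Let $Q'$ be its parent, with $G_{Q'}=0$ when $j=0$. For $\delta\in Q$, put $F_j(\delta)=G_Q(\delta)-G_{Q'}(\delta)$. The series telescopes to $F(\delta)$, and $\|F_j\|_*\le C2^{-js}$ on $Q$.

In local coordinates $t\in[-1,1]^p$, write $F_j=\sum_\gamma t^\gamma a_{Q,\gamma}$, a sum of $N=N(s,p)$ monomials. Each coefficient is a fixed linear combination of the values on an interior interpolation grid, so $\|a_{Q,\gamma}\|_*\le C2^{-js}$. Take $\mathcal U_j=\{\pm Na_{Q,\gamma}\}_{Q,\gamma}$. ∎

**Lemma A.3.** *Let $r=n^{-(2s+p)/(2s+2p)}$. There is a finite set $\mathcal N$, with $\log|\mathcal N|\le Cnr$ and elements of norm at most $C$, that has the following property. For each $h\in\mathcal H-\mathcal H$ there is a random $U\in\mathcal N$ such that*
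$$\|\mathbb E^*U-h\|_*\le C/n,\qquad \mathbb E^*\|U\|_H^2\le\|h\|_H^2+Cr$$
*for every Hilbert seminorm $\|\cdot\|_H\le\|\cdot\|_*$. Here $\mathbb E^*$ averages over $U$ only.*

*Proof.* By Lemma A.2, $h=\sum_jh_j$ with $h_j\in\operatorname{conv}(2\mathcal U_j)$. Let
$$J=\Big\lfloor\frac{\log_2n}{2s+2p}\Big\rfloor,\qquad m=2^{Jp},\qquad J_1=\Big\lceil\frac{\log_2n}{s}\Big\rceil.$$
Both $m/n$ and $2^{-2Js}/m$ are of order $r$. Put
$$k_j=\lceil m2^{3s(J-j)}\rceil\quad(j\le J),\qquad k_j=\lceil m2^{-s(j-J)}\rceil\quad(J<j\le J_1).$$
Independently over $j$, let $U_j$ be the average of $k_j$ i.i.d. draws from $2\mathcal U_j$ with mean $h_j$. Set $U=\sum_{j\le J_1}U_j$. Then $\|U\|_*\le C$, and the bias is at most $C2^{-J_1s}\le C/n$. Moreover,
$$\mathbb E^*\|U-\mathbb E^*U\|_H^2\le C\sum_{j\le J_1}\frac{2^{-2js}}{k_j}\le\frac{C2^{-2Js}}m\sum_j2^{-s|j-J|}\le Cr.$$
Since $\|h\|_*\le2B$ and $1/n\le r$, both stated inequalities follow.

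Let $\mathcal N$ consist of all possible values of $U$, over all $h$. Choose an integer $M_j\asymp2^{jp}$ with $M_j\ge|\mathcal U_j|$. There are at most $\binom{M_j+k_j}{k_j}$ possible values of $U_j$. For $j\le J$, the logarithm of this number is at most
$$M_j\{1+\log(1+k_j/M_j)\}\le Cm2^{-p(J-j)}(1+J-j).$$
For $j>J$, it is at most
$$k_j\{1+\log(1+M_j/k_j)\}\le C(1+m2^{-s(j-J)})(1+j-J).$$
Summing gives $\log|\mathcal N|\le C(m+J_1^2)\le Cnr$. ∎

We use Dudley's inequality in the following form (van der Vaart and Wellner, 1996, Corollary 2.2.5). Suppose that a separable process has increments with sub-Gaussian norm at most $d(u,v)$, and let $N(\varepsilon)$ be the covering numbers for $d$. Then $\sup_{u,v}|Z_u-Z_v|$ has sub-Gaussian norm at most an absolute constant times $\int_0^{\operatorname{diam}}\{\log 2N(\varepsilon)\}^{1/2}d\varepsilon$.

**Lemma A.4.** *Let $Z(\gamma,\delta)$ be a continuous process on $\Theta^2$ with $Z(\gamma,\delta^*)=0$. Suppose that, for every $t>0$, its increments on $\{\|\delta-\delta^*\|\le t\}$ have sub-Gaussian norm at most $Cn^{-1/2}(t\|\gamma-\gamma'\|+\|\delta-\delta'\|)$. Then*
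$$\mathbb E\sup_\gamma|Z(\gamma,\hat\delta^{(0)})|\le C/n+\mathbb E\Delta^2.$$

*Proof.* Let $Z^*(t)$ be the supremum of $|Z|$ on that set. The set has diameter at most $Ctn^{-1/2}$ and covering numbers at most $(Ctn^{-1/2}/\varepsilon)^{2p}$. Hence $\mathbb EZ^*(t)^4\le Ct^4/n^2$. With $t_j=2^jn^{-1/2}$,
$$\sup_{\gamma,\delta}\{|Z(\gamma,\delta)|-\|\delta-\delta^*\|^2\}\le Z^*(t_0)+\sum_{j\ge1}\{Z^*(t_j)-t_{j-1}^2\}_+.$$
Since $(x-a)_+\le x^4/a^3$ for $a>0$, the right side has expectation at most $Cn^{-1}\sum_{j\ge0}4^{-j}$. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 1

By Lemma A.1, it suffices to bound $\mathbb E\Xi$.

*Part (i) under Assumption 1(ii).* Whatever the estimates, $\mathcal D\subset\mathcal H-\mathcal H$. Lemma A.3 gives
$$\Xi\le\max_{U\in\mathcal N}\{2\langle e,U\rangle_n-\|U\|_n^2\}+C\|e\|_n/n+Cr.$$
Each variable $Y$ inside the maximum satisfies $\mathbb E\exp\{nY/(2\sigma^2)\}\le1$. By Jensen's inequality, the expected maximum is at most $2\sigma^2\log|\mathcal N|/n$. Thus $\mathbb E\Xi\le Cr$.

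*Part (i) under Assumption 1(i).* For $M$ nonrandom vectors with $\|u\|_n\le\varepsilon$,
$$\mathbb E\max_u|\langle e,u\rangle_n|\le\sigma\varepsilon\{(M\wedge n)/n\}^{1/2}.\tag{B.1}$$
To see this, bound the squared maximum either by the sum of squares or by $\varepsilon^2\|e\|_n^2$.

If $2s>p$, let $V$ be the span of $\bigcup_{j\le J}\mathcal U_j$. Then (A.1), Lemma A.2 and (B.1) yield
$$\mathbb E\Xi\le C2^{Jp}/n+Cn^{-1/2}\sum_{j>J}2^{j(p/2-s)}.$$
Choosing $2^J\asymp n^{1/(2s+p)}$ gives $Cn^{-2s/(2s+p)}$.

If $2s\le p$, take $V=\{0\}$ to obtain
$$\mathbb E\Xi\le Cn^{-1/2}\sum_{j\ge0}2^{-js}(2^{jp}\wedge n)^{1/2}.$$
This is at most $Cn^{-s/p}$ for $2s<p$, and at most $Cn^{-1/2}\log n$ for $2s=p$.

*Part (ii).* We first show that $\mathbb E\Xi\le C(K/n+\tau)$. Let $V_0$ be spanned by $F(\delta^*)$ and the coefficients of $G_{\delta^*}$. Let $V$ be spanned by $V_0$ and the source predictions. Then $V$ is independent of $e$, $\dim V\le K+C$, and only $k=0$ contributes to the maximum in (A.1).

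Under 1(i), the Cauchy–Schwarz inequality gives
$$\mathbb E|\langle e,(I-\Pi)\hat\mu^{(0)}\rangle_n|\le B\,\mathbb E(\|e\|_n\Delta^s)\le\sigma B(\mathbb E\Delta^{2s})^{1/2},\tag{B.2}$$
which is at most $C\tau$ because $\Theta$ is bounded. Under 1(ii), apply Lemma A.4, conditionally on the sources, to
$$Z(\gamma,\delta)=\langle e,(I-\Pi)\{F(\delta)-F(\delta^*)\}\rangle_n.$$
This bounds the same expectation by $C/n+\tau$. Together with part (i), these estimates prove the result, except under 1(i) with $2s<p$.

In that case, also apply (A.1) with $V=V_0$. The target term is again bounded by (B.2). Conditionally on the sources, their expansions in Lemma A.2 use at most $C(2^{jp}\wedge K)$ nonrandom elements of $\mathcal U_j$. By (B.1),
$$\mathbb E\Xi\le C(n^{-1}+\tau)+Cn^{-1/2}\sum_{j\ge0}2^{-js}(2^{jp}\wedge K\wedge n)^{1/2}\le C\{r_n(K)+\tau\}.\qquad∎$$

### B.2. Proof of Theorem 2

Now regard $\mathcal D$ and $\mathcal H$ as sets of functions, and let $P_n$ be the empirical measure of the covariates. Define
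$$\mathcal G=\{\mu\}\cup\{f_\delta:\delta\in\Theta\},\qquad \Upsilon=\sup_{h\in\mathcal D,\ g\in\mathcal G}\{|(P_n-P)(gh)|-\|h\|_P^2\}\ge0.$$

*Step 1: reduction.* For $h\in\mathcal D$ and $0<a\le1$, we have $ah\in\mathcal D$. Therefore, for every $g\in\operatorname{conv}\mathcal G$,
$$2\langle e,h\rangle_n\le a\|h\|_n^2+\Xi/a,\qquad |(P_n-P)(gh)|\le a\|h\|_P^2+\Upsilon/a.\tag{B.3}$$
Let $\omega^*$ minimize $L_{\rm new}$, and put $h=g_{\hat\omega}-g_{\omega^*}$ and $\bar g=(g_{\hat\omega}+g_{\omega^*})/2$. Since $g_{\omega^*}$ is the projection of $\mu$ onto a convex set, $\|h\|_P^2\le\mathcal E_{\rm new}$. The inequality $\widehat{\mathcal C}(\hat\omega)\le\widehat{\mathcal C}(\omega^*)$ gives
$$\mathcal E_{\rm new}\le2\langle e,h\rangle_n+2(P_n-P)\{(\mu-\bar g)h\}+2|T|/n.$$
Applying (B.3) with $a=1$ to $g_{\hat\omega}$ and $g_{\omega^*}$ shows that $\|h\|_n^2\le3\|h\|_P^2+2\Upsilon$. Now use $a=1/12$ for the first term above and $a=1/16$ for the second. Their sum is at most $\|h\|_P^2/2+12\Xi+65\Upsilon$. Hence
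$$\mathcal E_{\rm new}\le24\Xi+130\Upsilon+4|T|/n.$$

Section B.1, applied conditionally on $X$ and followed by Jensen's inequality, bounds $\mathbb E\Xi$. In all cases $r\le r_n(K)$ and $\mathbb E\Delta^2\le C\tau$. It remains to prove that $\mathbb E\Upsilon\le Cr$ and, under Assumption 3, that $\mathbb E\Upsilon\le C(K/n+\mathbb E\Delta^2)$.

*Step 2: the bound free of $K$.* By the Lipschitz condition, $\mathcal G$ has a $C/n$-net $\mathcal G_0\subset\mathcal G$ in the supremum norm with $\log|\mathcal G_0|\le C\log n$. Lemma A.3, with the supremum norm and $\|\cdot\|_H=\|\cdot\|_P$, gives
$$\Upsilon\le\max_{g\in\mathcal G_0,\ U\in\mathcal N,\ \pm}\{\pm(P_n-P)(gU)-\|U\|_P^2\}+Cr.$$
Here $|gU|\le C$ and $P(gU)^2\le B^2\|U\|_P^2$. Recall that $\exp(x)\le1+x+x^2$ for $|x|\le1$. For a small constant $c$, each variable $Y$ inside the maximum therefore satisfies $\mathbb E\exp(cnY)\le1$. Thus
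$$\mathbb E\Upsilon\le\frac{\log(2|\mathcal G_0||\mathcal N|)}{cn}+Cr\le Cr.$$

*Step 3: the bound involving $K$.* Condition on the sources. Let $\phi=(\phi_1,\dots,\phi_d)^\top$, $d\le K+1$, be an $L_2(P)$-orthonormal basis of the span of $f_{\delta^*}$ and the source functions. Put $w=f_{\hat\delta^{(0)}}-f_{\delta^*}$.

Each $h\in\mathcal D$ equals $v+\theta w$, with $v$ in this span, $|\theta|\le1$ and $\|v\|_P\le\|h\|_P+B\Delta$. Writing $Z_*=\sup_{g\in\mathcal G}\|(P_n-P)(g\phi)\|$, we obtain
$$\Upsilon\le Z_*^2+B^2\Delta^2+\sup_{g\in\mathcal G}|(P_n-P)(gw)|.$$
By Hoeffding's inequality, Lemma A.4 applies to $(P_n-P)\{f_\gamma(f_\delta-f_{\delta^*})\}$, and to the same process with $\mu$ in place of $f_\gamma$. So the last term has expectation at most $C(1/n+\mathbb E\Delta^2)$.

For independent random signs $\varepsilon_i$ and Euclidean vectors $a_i$, Pinelis (1994, Theorem 3.5) gives
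$$\Pr\Big(\Big\|\sum_i\varepsilon_ia_i\Big\|>t\Big)\le2\exp\Big\{-t^2\Big/\Big(2\sum_i\|a_i\|^2\Big)\Big\}.$$
Symmetrization, a union bound conditional on $X$, and $P\|\phi\|^2=d$ then yield
$$\mathbb E\max_{u\in\mathcal U_j}\|(P_n-P)(u\phi)\|^2\le C(1+j)2^{-2js}d/n.$$
Also $\mathbb E\|(P_n-P)(\mu\phi)\|^2\le B^2d/n$. Summing over $j$ by Lemma A.2 and Minkowski's inequality gives $\mathbb EZ_*^2\le Cd/n$. ∎

### B.3. Proof of Theorem 3

*Construction.* Take an integer $1\le d\le\min(K/2,n-1)$ and $\|\cdot\|_n$-orthonormal vectors $\phi_0,\dots,\phi_d$. For the out-of-sample claim, take instead $x_i$ uniform on $[0,1]$ and let the $\phi_j$ be Rademacher functions.

Fix a smooth function $b$, compactly supported in $(0,1)^p$, with maximum $1$ and minimum $-1$. Let $k=\lceil d^{1/p}\rceil$, and let $b_1,\dots,b_d$ be copies of $b$ rescaled to disjoint cubes of side $1/k$. Define
$$F(\delta)=A\sum_{j=1}^db_j(\delta)\phi_j.$$
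The supports are disjoint, so the derivatives of order $i\le\lceil s\rceil$ have norm at most $CAk^i$. Let $l=\lceil s\rceil-1$. At distance $t$, the Taylor remainder of degree $l$ is at most $CA(kt)^{l+1}$ if $kt\le1$, and at most $CA(kt)^l$ otherwise. Both are at most $CA(kt)^s$. Hence Assumption 2 holds, in either norm, whenever $A\le c_0d^{-s/p}$ for a small constant $c_0\le B/2$.

Choose sources with predictions $\pm A\phi_j$, repeating some if $K>2d$. Their convex hull $H$ contains $F(\Theta)$. The set of averaged predictions is therefore exactly $H$, whatever the target estimator.

*Normal errors.* Let
$$d=\lfloor\min(K/2,\ n^{p/(2s+2p)})\rfloor,\qquad A=c_0d^{-s/p},\qquad a=(c_0\wedge\sigma)n^{-1/2}.$$
Then $da\le A$. For $\epsilon\in\{\pm1\}^d$, the mean $\mu_\epsilon=\xi^{1/2}\phi_0+a\sum_{j\ge1}\epsilon_j\phi_j$ thus has oracle loss $\xi$. In the random-design case it is bounded by $B$.

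With i.i.d. $N(0,\sigma^2)$ errors, changing one sign gives Kullback–Leibler divergence $2na^2/\sigma^2\le2$ in both designs. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\epsilon$ makes at least $d\exp(-2)/4$ expected sign errors for some $\epsilon$. Each wrong sign in the coordinates of the prediction adds at least $a^2$ to the excess loss. The expected excess is therefore at least $cda^2\ge c\psi_n(K)$.

*Two moments.* Let $d=\lfloor\min(K/2,n^{p/(2s+p)})\rfloor$ if $2s\ge p$, and $d=\lfloor\min(K/2,n-1)\rfloor$ otherwise. Put
$$a=\sigma(d/n)^{1/2},\qquad A=\min(c_0d^{-s/p},\ a/2).$$
Let $U$ and $e$ be independent and uniform on $\{\pm a\phi_j:1\le j\le d\}$, and use the prior $\mu=U$. Then $\mathbb Ee=0$ and $\lambda_{\max}(\Omega_0)=na^2/d=\sigma^2$. The oracle loss is $(a-A)^2$.

Let $\tilde\mu\in H$ be any prediction based on $y=U+e$. Exchangeability gives $\mathbb E(U\mid y)=y/2$, so
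$$\mathbb E\|\tilde\mu-U\|_n^2\ge a^2-\mathbb E\langle\tilde\mu,y\rangle_n\ge a^2-A\,\mathbb E\max_j|\langle y,\phi_j\rangle_n|=a^2-aA.$$
The last equality holds because the maximum equals $0$ or $2a$ with probability $1/(2d)$ each, and equals $a$ otherwise. The Bayes excess is thus at least
$$aA-A^2\ge aA/2\ge c\min\{d/n,\ d^{1/2-s/p}n^{-1/2}\}\ge c\psi_n(K).\qquad∎$$

### B.4. Proof of Proposition 1

For (i), let $V$ be spanned by the source predictions and the $p+1$ coefficients of $G_{\delta^*}$, and use (A.1) and (B.2).

For (ii), note that $\Xi\le2\sup_{\delta,\delta'}\langle e,F(\delta)-F(\delta')\rangle_n$. The increments have sub-Gaussian norm at most $C\sigma Bn^{-1/2}\|\delta-\delta'\|$. For $\varepsilon\le\operatorname{diam}(\Theta)$, the set $\Theta$ is covered by $\{3\operatorname{diam}(\Theta)/\varepsilon\}^p$ balls of radius $\varepsilon$. Dudley's inequality gives the claim. ∎

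### B.5. Proof of Theorem 4

*Part (i).* Choose at most $4\kappa^2+1$ points $\rho_j\in\mathcal R$ such that every $\rho\in\mathcal R$ is within $1/(2\kappa^2)$ of one of them. For that point, with $S_j=S(\rho_j)$,
$$S(\rho)^{-1}=\sum_{l\ge0}(\rho-\rho_j)^l(S_j^{-1}W)^lS_j^{-1},$$
and the $l$th term has norm at most $\kappa2^{-l}$. Let $V$ be spanned by the columns of $(S_j^{-1}W)^lS_j^{-1}X$, over all $j$ and $l<\ell$. Every candidate is within $2\kappa B2^{-\ell}$ of $V$. By (A.1),
$$\mathbb E\Xi\le\sigma^2(4\kappa^2+1)p\ell/n+8\sigma\kappa B2^{-\ell}.$$
Taking $\ell=\lceil\log_2(2n/p)\rceil$ proves the first bound.

For the second, let $S_*=S(\rho^*)$ and use the identity
$$S(\rho)^{-1}=S_*^{-1}+(\rho-\rho^*)S_*^{-1}WS_*^{-1}+(\rho-\rho^*)^2(S_*^{-1}W)^2S(\rho)^{-1}.$$
Let $V$ be spanned by the source predictions and the columns of $S_*^{-1}X$ and $S_*^{-1}WS_*^{-1}X$. Then $\dim V\le K+2p$, and the target prediction is within $\kappa^5B(\hat\rho^{(0)}-\rho^*)^2$ of $V$. Apply (A.1) and the Cauchy–Schwarz inequality.

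*Part (ii).* Let $n$ be large, let $\ell=\lfloor(\log n)/48\rfloor$, and let $X_j$ be the columns of $X$. The Gram matrix, in $\langle\cdot,\cdot\rangle_n$, of $\{W^lX_j:0\le l<\ell,\ j\le p\}$ has mean $I$, and its entries have variance at most $2/n$. Since $(p\ell)^2/n\to0$, its eigenvalues lie in $[1/4,4]$ with probability tending to one. We work on this event.

Put $\rho_a=a/(2\ell)$ for $a=1,\dots,\ell$, and $q(t)=\prod_a(1-\rho_at)$. Given an array $b=(b_{aj})$, define the array $\pi=(\pi_{lj})$ by
$$q(t)\sum_a\frac{b_{aj}}{1-\rho_at}=\sum_{l<\ell}\pi_{lj}t^l.$$
Evaluating this polynomial identity at $t=1/\rho_a$ gives
$$b_{aj}\prod_{a'\ne a}(\rho_a-\rho_{a'})=\sum_{l<\ell}\pi_{lj}\rho_a^{\ell-1-l}.$$
The product has absolute value $(a-1)!(\ell-a)!/(2\ell)^{\ell-1}\ge11^{-\ell}$. Hence $\|b\|\le\ell\,11^\ell\|\pi\|$, where the arrays are viewed as vectors. Since $\|q(W)\|\le2^\ell$,
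$$\Big\|\sum_{a,j}b_{aj}S(\rho_a)^{-1}X_j\Big\|_n\ge2^{-\ell}\Big\|\sum_{l,j}\pi_{lj}W^lX_j\Big\|_n\ge\frac{\|b\|}{2\ell\,22^{\ell}}\ge n^{-1/12}\|b\|.$$

Take $d=\min(\lfloor K/2\rfloor,p\ell)$ of the vectors $S(\rho_a)^{-1}X_j$, together with their negatives, as source predictions. They belong to the model because $\|X_j\|_n\le2$, and they span a $d$-dimensional space. A vector in this space with norm at most $\sigma(d/n)^{1/2}$ has coefficients satisfying
$$\|b\|_1\le\sigma dn^{-5/12}\le\sigma\ell n^{-1/12}\le1.$$
It therefore lies in the convex hull of the sources.

The hull thus contains the cube $\{\sigma n^{-1/2}\sum_j\epsilon_j\phi_j:\epsilon\in\{\pm1\}^d\}$, for any orthonormal basis $(\phi_j)$ of that space. The oracle loss is zero on this cube. Assouad's lemma, applied as in Section B.3, gives an expected excess of at least $c\sigma^2d/n$. ∎
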